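\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\zN}{\zeta_{\mathrm N}}
\newcommand{\zE}{\zeta_{\mathrm{E2}}}
\newcommand{\zL}{\zeta_{\mathrm L}}

\title{When are the LP bounds for the $k$-vertex cut problem best possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-vertex cut problem, one splits a graph into at least $k$ components by deleting vertices as cheaply as possible. A linear relaxation in which $k$ enters only the right-hand side cannot exceed the convex envelope of the optimal value as a function of $k$. We determine when the known relaxations reach this limit. The extended model of Ciccarelli, Furini, Hojny, and L\"ubbecke reaches it on all subgraphs of a graph, for all costs, if and only if the graph has no odd cycle of length at least five and no long odd theta. For the natural model, triangles must be excluded as well. The latter class is also exactly the one in which K\H{o}nig's theorem extends, on all subgraphs, from matchings to degree-bounded forests. On arbitrary graphs, both models reach the envelope up to a factor $\chi$ in the number of components, where $\chi\ge2$ is the chromatic number. This factor cannot be lowered below $\chi-1$, even with all clique constraints.
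\end{abstract}

\noindent\textbf{Key words:} graph partitioning; integral polyhedra; Lagrangian bound; degree-bounded forests

\section{Introduction}

Exact algorithms for fragmenting a network by vertex deletion rely on linear programming (LP) bounds. The available bounds have been compared with one another, both in theory and by computation. In this paper, we compare them with the best bound that any model of their kind could give.

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. We write $\cc(G)$ for its number of connected components, which is $0$ if $V=\emptyset$, and $\alpha(G)$ for its stability number. For $c\in\mathbb R^V$ and $W\subseteq V$, let $c(W)=\sum_{v\in W}c_v$. Subgraphs need not be induced. A \emph{forest} is an acyclic edge set, which we also regard as a spanning subgraph.

\begin{definition}[$k$-vertex cut problem]
For costs $c\in\mathbb R_+^V$ and a positive integer $k$, the \emph{$k$-vertex cut problem} ($k$-VCP) is
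\[
z(k)=\min\{c(W): W\subseteq V,\ \cc(G-W)\ge k\}.
\]
\end{definition}

The problem is feasible exactly for $k\le\alpha(G)$, and it is $\mathcal{NP}$-hard (Berger et al.\ 2014, Cornaz et al.\ 2019). Dedicated exact methods include the branch-and-cut algorithm of Furini et al.\ (2020) and the branch-and-price algorithm of Ciccarelli et al.\ (2026). In the models behind both algorithms, $k$ occurs only in the right-hand side. Their LP values are therefore convex in $k$, and they cannot exceed the lower convex envelope of $z(1),\dots,z(\alpha(G))$.

The integrality gap thus has two parts. The distance from the envelope to $z(k)$ is unavoidable for such models. The distance from the LP value to the envelope is a weakness of the particular model. We ask for which graphs this second part vanishes, and how large it can be otherwise.

Figure~\ref{fig:theta} shows a small bipartite graph on which it does not vanish. For $k=2$, the optimum and the envelope both equal $1$, while both relaxations have a solution of cost $2/3$. We will show that this configuration, with paths of any odd lengths at least three, and the odd cycles are the only obstructions.

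\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=5mm,font=\small}]
\node[fill=gray!35] (u) at (0,0) {1};
\node[fill=gray!35] (v) at (5.4,0) {1};
\node (a1) at (1.8,0.9) {1}; \node (a2) at (3.6,0.9) {1};
\node (b1) at (1.8,0) {1};   \node (b2) at (3.6,0) {1};
\node[fill=gray!35] (c1) at (1.8,-0.9) {0};
\node[fill=gray!35] (c2) at (3.6,-0.9) {0};
\draw (u)--(a1)--(a2)--(v) (u)--(b1)--(b2)--(v) (u)--(c1)--(c2)--(v);
\end{tikzpicture}
\caption{The smallest long odd theta, with vertex costs. Deleting each gray vertex to the extent $1/3$ is feasible in both relaxations for $k=2$.}
\label{fig:theta}
\end{figure}

\subsection{Models and bounds from the literature}

We first recall the three bounds to be compared. From now on, $k$ may be real, and an infeasible program has value $+\infty$. We omit the arguments $G$ and $c$ when they are clear.

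\subsubsection{The natural model}

Furini et al.\ (2020) use one variable $x_v$ to indicate the deletion of each vertex $v$. For a forest $F$ and $x\in[0,1]^V$, let
\begin{equation}\label{eq:h}
h_F(x)=n-|F|+\sum_{v\in V}(\deg_F(v)-1)x_v
      =\sum_{v\in V}(1-x_v)-\sum_{uv\in F}(1-x_u-x_v).
\end{equation}
Their model imposes $h_F(x)\ge k$ for every forest $F$. We define the concave function $f_G(x)=\min_F h_F(x)$ and the polyhedron
\[
P(G)=\{(x,k)\in[0,1]^V\times\mathbb R: k\le f_G(x)\}.
\]
The LP bound of the natural model is $\zN(G,c,k)=\min\{c^\top x:(x,k)\in P(G)\}$.

\subsubsection{The extended model}

Building on Cornaz et al.\ (2019), Ciccarelli et al.\ (2026) also use a variable $\lambda_S$ for every non-empty set $S\subseteq V$, called a \emph{cluster}. Write $|\lambda|=\sum_S\lambda_S$. The LP bound $\zE(G,c,k)$ of their model is the minimum of $c^\top x$ over $x\ge0$ and $\lambda\ge0$ subject to
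\begin{subequations}
\begin{align}
|\lambda|&\ge k,\label{eq:card}\\
\sum_{S\ni v}\lambda_S+x_v&=1, && v\in V,\label{eq:vertex}\\
\sum_{S:\,S\cap C\ne\emptyset}\lambda_S&\le1, && C\text{ a clique of }G.\label{eq:clique}
\end{align}
\end{subequations}
They consider \eqref{eq:card} both as an equation and as an inequality. For $k\ge1$, the two versions have the same value. Indeed, let $\lambda'_S$ be the probability that $S=\{v:x_v\le\theta\}$ for $\theta$ uniform in $[0,1)$. Then $\lambda'$ satisfies \eqref{eq:vertex} and \eqref{eq:clique} with $|\lambda'|\le1$, so a convex combination of $\lambda$ and $\lambda'$ has total $k$.

Ciccarelli et al.\ (2026, Theorem~3) prove $\zN\le\zE$. They also observe in experiments that the bounds agree when \eqref{eq:clique} is imposed only for edges.

\subsubsection{The Lagrangian bound}

The convex envelope of $z$ is the bound obtained by dualizing the constraint $\cc(G-W)\ge k$. We use it in the form
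\[
\zL(G,c,k)=\min\{\Ex\,c(W): W\text{ a random subset of }V,\ \Ex\cc(G-W)\ge k\}.
\]
Given such a $W$, the values $x_v=\Pr[v\in W]$ and $\lambda_S=\Pr[S\text{ is a component of }G-W]$ are feasible for the extended model. Hence $\zN\le\zE\le\zL$.

The closest earlier result concerns the deletion of edges. Chekuri et al.\ (2020) show that the $k$-cut relaxation of Naor and Rabani (2001) always equals the Lagrangian bound of Barahona (2000) and Ravi and Sinha (2008). The Lagrangian subproblem in that setting is the optimal attack problem of Cunningham (1985). The edge problem is the special case of the $k$-VCP in which every edge is subdivided once and the original vertices cannot be deleted.

\subsection{Paper outline and contributions}

Section~\ref{sec:natural} contains our main result, a forbidden-subgraph characterization of the graphs all of whose subgraphs satisfy $\zN=\zL$. Requiring a polyhedral property on all subgraphs follows the example of Gerards and Shepherd (1998) for stable sets. The equality of Chekuri et al.\ (2020) corresponds to one face of $P(G)$ for a subfamily of our class.

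Dually, we obtain a min--max theorem for degree-bounded forests and determine the largest subgraph-closed class in which it holds. When degrees are bounded only on a stable set, exact conditions follow from matroid intersection; see, e.g., Brause et al.\ (2022). With bounds on all vertices, the problem includes Hamiltonian path. The general results then lose one unit in the degrees (Win 1989, F\"urer and Raghavachari 1994, Singh and Lau 2015) or approximate the objective (Thiery et al.\ 2026).

Section~\ref{sec:extended} gives the characterization for the extended model. Section~\ref{sec:general} bounds the loss of both models on arbitrary graphs and shows that the bound is almost tight. Section~\ref{sec:concl} states what remains open.

\section{A characterization for the natural model}\label{sec:natural}

A \emph{long odd theta} consists of two vertices joined by three internally disjoint paths, each of odd length at least three. For $b\in\mathbb Z_+^V$, a \emph{$b$-forest} is a forest $F$ with $\deg_F(v)\le b_v$ for all $v$. Such a forest has at most $b(W)$ edges meeting a set $W$, and at most $|V\setminus W|-\cc(G-W)$ other edges.

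\begin{theorem}\label{thm:natural}
For a graph $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is bipartite and contains no long odd theta.
\item[(b)] $P(H)$ is integral for every subgraph $H$ of $G$.
\item[(c)] $\zN(H,c,k)=\zL(H,c,k)$ for every subgraph $H$, all $c\ge0$, and all real $k\ge1$.
\item[(d)] For every subgraph $H$ and all $b\in\mathbb Z_+^{V(H)}$,
\begin{equation}\label{eq:konig}
\max\{|F|:F\text{ a $b$-forest of }H\}
=\min_{W\subseteq V(H)}\bigl(b(W)+|V(H)\setminus W|-\cc(H-W)\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

For $b\equiv1$, the right-hand side of \eqref{eq:konig} is $|V(H)|-\alpha(H)$, so \eqref{eq:konig} is K\H{o}nig's matching theorem.

The class in (a) contains every graph obtained by subdividing all edges of a multigraph once. More generally, it contains the bipartite graphs of restricted unimodular matrices, in which no two vertices of opposite colors are joined by three internally disjoint paths (Yannakakis 1985, Conforti and Rao 1987). It is larger than that class, as it includes all bipartite outerplanar graphs and all graphs $K_{3,t}$. Our use of small separations is in the spirit of those two papers.

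Most of this section is devoted to the implication (a)$\Rightarrow$(b). We express integrality by random vertex sets, reduce a minimal counterexample to one of two simple forms, and round explicitly on these forms.

\subsection{Integrality via random vertex sets}

Fix $x\in[0,1]^V$. The \emph{length} of an edge $uv$ is $x_u+x_v$. A forest is \emph{optimal} if it attains $f_G(x)$. By \eqref{eq:h}, this means that it has maximum weight, where the weight of an edge is one minus its length. If $G$ is connected and all lengths are at most $1$, then every minimum spanning tree is optimal.

A random set $W\subseteq V$ \emph{realizes} $x$ if $\Pr[v\in W]=x_v$ for all $v$ and $\Ex\cc(G-W)=f_G(x)$. A forest $F$ \emph{fits} a set $W$ if
\begin{enumerate}
\item[(F1)] no edge of $F$ has both ends in $W$, and
\item[(F2)] the ends of every edge of $G-W$ are joined by a path in $F-W$.
\end{enumerate}
Statements about random sets are understood to hold with probability one.

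\begin{lemma}\label{lem:fit}
Let $W$ be a random set with marginals $x$. If some fixed forest fits $W$, then $W$ realizes $x$. If $W$ realizes $x$, then every optimal forest fits $W$. Moreover, $P(G)$ is integral if and only if every $x\in[0,1]^V$ can be realized.
\end{lemma}

\begin{proof}
Let $\mathbf 1_U$ be the incidence vector of $U\subseteq V$. By \eqref{eq:h}, $h_F(\mathbf 1_U)$ equals $\cc(F-U)$ plus the number of edges of $F$ inside $U$. Thus $h_F(\mathbf 1_U)\ge\cc(G-U)$, with equality exactly when $F$ fits $U$. A maximal forest of $G-U$ fits $U$, so $f_G(\mathbf 1_U)=\cc(G-U)$.

As $h_F$ is affine, we get $h_F(x)\ge\Ex\cc(G-W)$ for every $F$, with equality exactly when $F$ fits $W$. This gives the first two assertions. For the last one, the vertices of $P(G)$ have the form $(x,f_G(x))$, and every point of this form is a convex combination of vertices. A realization of $x$ is the same as a representation of $(x,f_G(x))$ as a convex combination of points $(\mathbf 1_U,f_G(\mathbf 1_U))$.
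\end{proof}

\subsection{Properties of a minimal counterexample}

Suppose that some graph satisfies (a) and has a non-integral polyhedron. Until the end of Section~\ref{sec:round}, let $G$ be such a graph with $|V|+|E|$ minimum. Let $A$ and $B$ be its color classes, and let $(x,f_G(x))$ be a fractional vertex of $P(G)$. Then $x$ cannot be realized. In every smaller graph satisfying (a), all vectors can be realized.

\begin{lemma}\label{lem:ties}
Every edge has length at most $1$, and no cycle has a unique longest edge.
\end{lemma}

\begin{proof}
An edge of length greater than $1$ lies in no optimal forest. By an exchange argument, neither does the unique longest edge of a cycle. Suppose that $e$ lies in no optimal forest. Then all constraints of $P(G)$ that are tight at $(x,f_G(x))$ are also constraints of $P(G-e)\supseteq P(G)$. Hence this point is a fractional vertex of $P(G-e)$, contradicting minimality.
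\end{proof}

\begin{lemma}\label{lem:cliquecut}
$G$ is $2$-connected, and $G-\{u,v\}$ is connected for every edge $uv$.
\end{lemma}

\begin{proof}
The polyhedra $P(K_1)$ and $P(K_2)$ are integral. So if the lemma fails, then $G$ is the union of two proper induced subgraphs $G_1$ and $G_2$ whose intersection $K$ is empty, a vertex, or an edge. For $i=1,2$, let $W_i$ realize the restriction of $x$ to $G_i$, and let $F_i$ be an optimal forest of $G_i$.

If $K$ is an edge $uv$, we choose $F_i$ to contain it. This is possible by Lemma~\ref{lem:ties}: Kruskal's algorithm accepts $uv$ if it is considered first among the edges of its length. By (F1), $W_i$ then never contains both $u$ and $v$.

In all three cases, the distribution of $W_i\cap V(K)$ is therefore determined by $x$. We can thus couple $W_1$ and $W_2$ so that they agree on $K$. Now $F_1\cup F_2$ is a forest that fits $W_1\cup W_2$, so $x$ is realized, a contradiction.
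\end{proof}

The next lemma is the key step. We replace one side of a separation by a path of two edges, whose middle value is chosen to create a tie. The tie forces the realizations of the two sides to be compatible.

\begin{lemma}\label{lem:even}
$G$ is not the union of two edge-disjoint subgraphs $G_1$ and $G_2$, each with at least three edges, whose common vertices are exactly two vertices $u,v$ of the same color.
\end{lemma}

\begin{proof}
Suppose otherwise, and assume $x_u\le x_v$. As $G$ is $2$-connected, both $G_1$ and $G_2$ are connected. Let $F_i$ be a minimum spanning tree of $G_i$, and let $Q_i$ be its $u$--$v$ path. Let $g_i$ be a longest edge of $Q_i$, and let $L_i$ be its length. Then $x_v\le L_i\le1$. We may assume $L_1\le L_2$.

Obtain $G_i^+$ from $G_i$ by adding a vertex $m_i$ adjacent to $u$ and $v$, and set $x_{m_i}=L_i-x_v$. This graph is bipartite and smaller than $G$. It has no long odd theta, because the path $u\,m_i\,v$ in such a theta could be replaced by the even path $Q_{3-i}$. Hence some random set $W_i$ realizes $x$ in $G_i^+$.

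The edge $m_iv$ has length $L_i$, and $um_i$ has length at most $L_i$. Consider the spanning trees
\[
T_i=F_i+um_i,\qquad T_i'=F_i-g_i+um_i+m_iv
\]
of $G_i^+$. Every edge outside $T_i$ is a longest edge of its fundamental cycle, so $T_i$ is a minimum spanning tree. So is $T_i'$, which has the same length. By Lemma~\ref{lem:fit}, both trees fit $W_i$.

By (F1), $m_i\in W_i$ implies $u,v\notin W_i$. Condition (F2) for $T_i$ and the edge $m_iv$ gives
\begin{equation}\label{eq:path}
m_i,v\notin W_i\quad\Longrightarrow\quad Q_i\text{ avoids }W_i.
\end{equation}
In particular, $u\in W_i$ implies $v\in W_i$. Consequently, $W_i\cap\{u,v,m_i\}$ is one of the sets
\[
\{u,v\},\qquad\{v\},\qquad\{m_i\},\qquad\emptyset,
\]
and the marginals force their probabilities to be $x_u$, $x_v-x_u$, $L_i-x_v$, and $1-L_i$.

For each $i$, divide $[0,1)$ into four consecutive intervals of these lengths. Select both intersections with one uniform random number, and sample the rest of each $W_i$ from its conditional distribution. Then $W_1$ and $W_2$ agree on $\{u,v\}$. Since $L_1\le L_2$, the first intersection is empty whenever the second is.

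Let $W=(W_1\cup W_2)\cap V$, which has marginals $x$. The set $F=F_1\cup(F_2-g_2)$ is a forest, because $g_2$ separates $u$ from $v$ in $F_2$. We show that $F$ fits $W$. Condition (F1) is inherited from $T_1$ and $T_2'$.

For (F2), the ends of an edge of $G_1-W$ are joined in $T_1-W_1$. They are thus joined in $F_1-W$, since $m_1$ is a leaf of $T_1$. The ends of an edge of $G_2-W$ are joined by a path in $T_2'-W_2$. If this path uses $m_2$, then both intersections above are empty. By \eqref{eq:path}, we can replace its subpath $u\,m_2\,v$ by $Q_1$ and obtain a path in $F-W$. Hence $x$ is realized, a contradiction.
\end{proof}

Call a vertex of degree at least three a \emph{branch vertex}. Let $A'\subseteq A$ and $B'\subseteq B$ be the sets of branch vertices. All other vertices have degree two.

\begin{lemma}\label{lem:structure}
If $A'$ and $B'$ are both non-empty, then every vertex of $A'$ is adjacent to every vertex of $B'$, and both neighbors of every vertex of degree two are branch vertices.
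\end{lemma}

\begin{proof}
Suppose that $a\in A'$ and $b\in B'$ are not adjacent. Three internally disjoint $a$--$b$ paths would form a long odd theta. By Menger's theorem and $2$-connectivity, some pair $\{u,v\}$ separates $a$ from $b$. Let $G_a$ consist of the edges that meet the component of $a$ in $G-\{u,v\}$. Since $G_a+uv$ is $2$-connected, the blocks of $G_a$ form a chain from $u$ to $v$.

As $a$ has degree at least three, $G_a$ is not a path. Hence one of its blocks $D$ is $2$-connected. Let $p$ and $q$ be the vertices at which the chain enters and leaves $D$. They are the only vertices of $D$ incident with edges of $G$ outside $D$. They are joined outside $D$ by a path $R$ through the component of $b$ in $G-\{u,v\}$. There are three cases.
\begin{itemize}
\item If $p$ and $q$ have the same color, then $D$ and the rest of $G$ contradict Lemma~\ref{lem:even}. Indeed, $D$ has at least four edges, and the rest contains all edges at $b$.
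\item If $p$ and $q$ are adjacent, they contradict Lemma~\ref{lem:cliquecut}, as they separate $b$ from $D-\{p,q\}$.
\item Otherwise, $R$ and two internally disjoint $p$--$q$ paths in $D$ form a long odd theta.
\end{itemize}
This proves the first assertion.

By $2$-connectivity, a vertex of degree two lies on a path whose ends are distinct branch vertices and whose inner vertices have degree two. These ends are not adjacent, by Lemma~\ref{lem:cliquecut}. By the first assertion, they have the same color. At least four edges lie outside the path, so Lemma~\ref{lem:even} shows that the path has exactly two edges.
\end{proof}

\subsection{Rounding on the remaining graphs}\label{sec:round}

\begin{proposition}\label{prop:integral}
Every bipartite graph without a long odd theta has an integral polyhedron $P$.
\end{proposition}

\begin{proof}
Consider the minimal counterexample $G$ and the vector $x$. We construct finite unions of intervals $X_v\subseteq[0,1)$, of measure $x_v$, such that
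\begin{enumerate}
\item[(i)] $X_u\cap X_v=\emptyset$ for every edge $uv$, and
\item[(ii)] for every cycle $C$, the set $\bigcup_{v\in V(C)}X_v$ has measure at most $L(C)$, the largest length of an edge of $C$.
\end{enumerate}

Such sets yield a contradiction. Let $W=\{v:\theta\in X_v\}$ for $\theta$ uniform in $[0,1)$, and let $F$ be a minimum spanning tree. Then (i) gives (F1). An edge $uv\notin F$ is a longest edge of its fundamental cycle $C$. By (i) and (ii), $X_u\cup X_v$ contains $X_w$, up to a null set, for all $w\in V(C)$. So $C$ avoids $W$ whenever $u$ and $v$ do, which gives (F2). Thus $W$ realizes $x$.

\smallskip
\emph{Case 1: one of $A'$ and $B'$ is empty, say $B'$.} For $b\in B$, let $t_b$ be the larger of the $x$-values of its two neighbors. Set
\[
X_a=[0,x_a)\quad(a\in A),\qquad X_b=[t_b,t_b+x_b)\quad(b\in B).
\]
These sets lie in $[0,1)$, because $t_b+x_b$ is the length of an edge. They satisfy (i). A cycle $C$ through $b$ uses both edges at $b$, so $t_b+x_b\le L(C)$. Hence all sets on $C$ lie in $[0,L(C))$, and (ii) holds.

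\smallskip
\emph{Case 2: $A'$ and $B'$ are non-empty.} Here Lemma~\ref{lem:structure} applies. If $x$ were non-constant on both $A'$ and $B'$, some $4$-cycle of branch vertices would have a unique longest edge. By symmetry, we may therefore assume that $x$ has a constant value $\beta$ on $A'$.

For $a\in A$, let $t_a$ be the largest $x$-value of a neighbor of $a$. Set
\[
X_b=[\beta,\beta+x_b)\quad(b\in B),\qquad
X_a=\begin{cases}
[0,x_a),& x_a\le\beta,\\
[0,\beta)\cup[\beta+t_a,\;x_a+t_a),& x_a>\beta.
\end{cases}
\]
Every $b\in B$ has a neighbor in $A'$. Thus $\beta+x_b$ and $x_a+t_a$ are edge lengths, and all sets lie in $[0,1)$. They have the right measures and satisfy (i).

Call $a\in A$ \emph{light} if $x_a<\beta$. A light vertex has degree two, and its neighbors $b,b'$ lie in $B'$. For any $a^*\in A'$, Lemma~\ref{lem:ties} applied to the cycle $a\,b\,a^*\,b'$ gives $x_b=x_{b'}$.

Let $C$ be a cycle. Suppose first that all vertices of $C$ in $A$ are light, and let $s$ be their largest value. Then the vertices of $C$ in $B$ have a common value $t$. The union in (ii) is $[0,s)\cup[\beta,\beta+t)$, of measure $s+t=L(C)$.

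Otherwise, take any $b\in B$ on $C$, and walk along $C$ to the first vertex of $A$ that is not light. The last vertex before it has value $x_b$. Therefore $\beta+x_b\le L(C)$, and in particular $\beta\le L(C)$. A vertex $a$ on $C$ with $x_a>\beta$ has degree two, so $x_a+t_a\le L(C)$. Hence all sets on $C$ lie in $[0,L(C))$, and (ii) holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:natural}}

For the converse implications, we need the following fact about the two obstructions.

\begin{lemma}\label{lem:obstruction}
Let $H$ be an odd cycle or a long odd theta. Then \eqref{eq:konig} fails for some $b$, and $\zN(H,c,k)<\zL(H,c,k)$ for some $c\ge0$ and $k\ge1$. Unless $H$ is a triangle, $k$ can be chosen as an integer with $2\le k\le\alpha(H)$.
\end{lemma}

\begin{proof}
The computations are given in Appendix~\ref{sec:proofs}.
\end{proof}

By Lemma~\ref{lem:obstruction}, each of (c) and (d) implies (a). Since (a) is inherited by subgraphs, Proposition~\ref{prop:integral} gives (a)$\Rightarrow$(b). If (b) holds, a realization of an optimal LP solution shows $\zL\le\zN$, which gives (c).

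It remains to prove (b)$\Rightarrow$(d). Fix $H$ and $b$. Let $\nu(H)$ be the maximum of $\sum_ey_e$ over all convex combinations $y$ of incidence vectors of forests with $\sum_{e\ni v}y_e\le b_v$ for all $v$. Dualizing the degree constraints gives
\[
\nu(H)=\min_{x\ge0}\Bigl(b^\top x+\max_F\sum_{uv\in F}(1-x_u-x_v)\Bigr).
\]
Lowering an entry $x_v>1$ to $1$ leaves the inner maximum unchanged. By \eqref{eq:h},
\begin{equation}\label{eq:nu}
\nu(H)=\min\Bigl\{b^\top x+\sum_v(1-x_v)-k:(x,k)\in P(H)\Bigr\}.
\end{equation}
By (b), $\nu(H)$ equals the right-hand side of \eqref{eq:konig}, and $\nu$ is an integer on every spanning subgraph of $H$.

We finish with a standard minimality argument. Let $H'$ be an edge-minimal spanning subgraph with $\nu(H')=\nu(H)$, and let $y$ attain $\nu(H')$. For each edge $e$ of $H'$, dropping the entry $y_e$ shows
\[
\nu(H')-y_e\le\nu(H'-e)\le\nu(H')-1.
\]
Hence $y_e=1$ for all $e$. The edges of $H'$ therefore form a $b$-forest of size $\nu(H)$. \qed

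\subsection{Algorithmic consequences}

The class of Theorem~\ref{thm:natural} can be recognized in polynomial time. For each pair of vertices of opposite colors, delete the edge between them if there is one, and test for three internally disjoint paths.

\begin{corollary}
Let $G$ be a bipartite graph without a long odd theta, and let $b\in\mathbb Z_+^V$.
\begin{enumerate}
\item[(i)] For rational $c$ and $\sigma\ge0$, a set $W$ maximizing $\sigma\cc(G-W)-c(W)$ can be found in polynomial time. So can a largest $b$-forest.
\item[(ii)] $G$ has a spanning tree with degrees bounded by $b$ if and only if $\cc(G-W)\le1+\sum_{v\in W}(b_v-1)$ for all $W\subseteq V$.
\item[(iii)] The least number of vertex-disjoint paths covering $V$ is $\max_{W\subseteq V}(\cc(G-W)-|W|)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Separation over $P(G)$ is a maximum-weight forest problem. An optimal vertex can thus be found in polynomial time (Gr\"otschel et al.\ 1981). This yields $W$, and it also evaluates \eqref{eq:nu}. Deleting edges as long as $\nu$ stays unchanged produces the forest $H'$ above. For (ii), compare \eqref{eq:konig} with $n-1$. For (iii), take $b\equiv2$ and note that a $b$-forest $F$ consists of $n-|F|$ paths.
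\end{proof}

\section{A characterization for the extended model}\label{sec:extended}

Clique constraints remove the triangle from the list of obstructions, and nothing else.

\begin{theorem}\label{thm:extended}
For a graph $G$, the following are equivalent.
\begin{enumerate}
\item[(a)] $G$ contains no odd cycle of length at least five and no long odd theta.
\item[(b)] $\zE(H,c,k)=\zL(H,c,k)$ for every subgraph $H$, all $c\ge0$, and all real $k\ge1$.
\item[(c)] The same holds for all integers $k$ with $2\le k\le\alpha(H)$.
\end{enumerate}
\end{theorem}

We first relate the two models. The inequality in the next lemma is the argument of Ciccarelli et al.\ (2026, Proposition~1). Its attainment explains the agreement seen in their experiments.

\begin{lemma}\label{lem:edges}
Let $x\in[0,1]^V$. The maximum of $|\lambda|$ over all $\lambda\ge0$ that satisfy \eqref{eq:vertex}, and \eqref{eq:clique} for all edges, is $f_G(x)$. In particular, $\zE=\zN$ on triangle-free graphs.
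\end{lemma}

\begin{proof}
Given \eqref{eq:vertex}, the constraint for an edge $uv$ is equivalent to
\begin{equation}\label{eq:edge}
\sum_{S\supseteq\{u,v\}}\lambda_S\ge1-x_u-x_v.
\end{equation}
A forest $F$ has at most $|S|-1$ edges inside $S$. Summing \eqref{eq:edge} over $F$ and using \eqref{eq:vertex} therefore gives $|\lambda|\le h_F(x)$.

For $\theta$ uniform in $[0,1)$, let $G_\theta$ consist of the vertices with $x_v\le\theta$ and the edges of length at most $\theta$. Let $\lambda_S$ be the probability that $S$ is the vertex set of a component of $G_\theta$. Then \eqref{eq:vertex} and \eqref{eq:edge} hold. Let $F$ be the forest found by Kruskal's algorithm on the edges of length at most $1$. It contains a maximal forest of every $G_\theta$. Counting vertices and edges gives $|\lambda|=\Ex\cc(G_\theta)=h_F(x)\ge f_G(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extended}]
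Clearly (b) implies (c). The graphs excluded in (a) are triangle-free, so (c) implies (a) by Lemmas~\ref{lem:obstruction} and~\ref{lem:edges}.

Call a graph \emph{roundable} if, for all non-negative $(x,\lambda)$ satisfying \eqref{eq:vertex} and \eqref{eq:clique}, some random set $W$ with marginals $x$ leaves at least $|\lambda|$ components in expectation. To obtain (b), it suffices to show that every graph satisfying (a) is roundable.

Let $G$ be the union of roundable graphs $G_1$ and $G_2$ whose set $K$ of common vertices has size at most one. Obtain $\lambda^i$ by moving the weight of each cluster $S$ to $S\cap V(G_i)$, discarding empty sets. Then $\lambda^i$ satisfies the constraints of $G_i$. Every cluster is counted at least once, and twice if it meets $K$, so
\[
|\lambda|\le|\lambda^1|+|\lambda^2|-\sum_{v\in K}(1-x_v).
\]
Couple the random sets for $G_1$ and $G_2$ so that they agree on $K$, and let $W$ be their union. Then $\cc(G-W)=\cc(G_1-W)+\cc(G_2-W)-|K\setminus W|$, so $G$ is roundable.

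It thus suffices to consider blocks. In a graph without odd cycles of length at least five, every block is bipartite, $K_4$, or $K_{1,1,t}$ for some $t\ge1$ (Maffray 1992; see also Trotter 1977). Bipartite blocks are roundable by Proposition~\ref{prop:integral} and Lemmas~\ref{lem:fit} and~\ref{lem:edges}. For the other blocks, write $y_v=1-x_v$.

In a complete graph, $|\lambda|\le\min\{1,\sum_vy_v\}$. Place consecutive arcs of lengths $y_v$ on a circle of circumference $1$, and keep the vertices whose arcs contain a uniform random point. The expected number of components equals this minimum.

In $K_{1,1,t}$, let $u$ and $v$ be the two singleton classes, and let $T$ be the third class. Let $p$ be the total weight of the clusters that meet $\{u,v\}$. Then $\max\{y_u,y_v\}\le p\le\min\{1,y_u+y_v\}$. For $w\in T$, the clusters that contain $w$ and avoid $\{u,v\}$ have weight at most $y_w$. By the constraint for the clique $\{u,v,w\}$, they also have weight at most $1-p$. Hence
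\[
|\lambda|\le p+\sum_{w\in T}\min\{y_w,1-p\}.
\]
For uniform $\theta$, keep $u$ if $\theta\in[0,y_u)$, keep $v$ if $\theta\in[p-y_v,p)$, and keep $w\in T$ if $\theta\in[1-y_w,1)$. There is one component for $\theta<p$, and one for each kept vertex of $T$ otherwise. The expectation equals the right-hand side above.
\end{proof}

\section{Strength of the LP relaxations on arbitrary graphs}\label{sec:general}

Outside these classes, we measure the loss in the number of components obtained for a given cost. Let $\rho(G)$ be the larger of $2$ and the \emph{Hall ratio} $\max_{\emptyset\ne U\subseteq V}|U|/\alpha(G[U])$. If $G$ has an edge, then $\rho(G)$ is at most its chromatic number.

\begin{theorem}\label{thm:gap}
For every graph $G$, all $c\ge0$, and all $k\ge1$,
\[
\zL\bigl(k/\rho(G)\bigr)\le\zN(k)\le\zE(k)\le\zL(k).
\]
\end{theorem}

\begin{proof}
Only the first inequality needs proof. Let $x$ attain $\zN(k)$, and order the vertices by non-decreasing value. Let $m_v$ be the least value on $v$ and its neighbors. In the graph induced by the vertices before $v$, let $j_v$ be the number of components that contain a neighbor of $v$. If $j_v=0$, then $m_v=x_v$. Otherwise, $m_v$ is attained at an earlier neighbor.

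We build a forest $F$ in this order. If $j_v\ge1$, join $v$ to an earlier neighbor of value $m_v$. If moreover $x_v\le1/2$, also join $v$ to one neighbor in each of the other $j_v-1$ components. In the second expression in \eqref{eq:h}, the vertex $v$ and these edges together contribute at most $m_v$ if $x_v>1/2$. If $x_v\le1/2$, they contribute at most
\[
(1-j_v)(1-x_v)+m_v+(j_v-1)x_v=m_v+(1-j_v)(1-2x_v).
\]
Both estimates also hold for $j_v=0$.

Let $Y_\theta=\{v:x_v\le\theta\}$ and $R_\theta=\{v:m_v>\theta\}$. Since $\sum_{v\in Y_\theta}(1-j_v)=\cc(G[Y_\theta])$, summing the contributions gives
\[
k\le h_F(x)\le\int_0^1|R_\theta|\,d\theta+2\int_0^{1/2}\cc(G[Y_\theta])\,d\theta.
\]
Choose a stable set $I_\theta\subseteq R_\theta$ with $|I_\theta|\ge|R_\theta|/\rho(G)$. For uniform $\theta$, let $W=V\setminus(Y_\theta\cup I_\theta)$. No vertex of $R_\theta$ lies in $Y_\theta$ or has a neighbor there. Hence $\cc(G-W)=\cc(G[Y_\theta])+|I_\theta|$, whose expectation is at least $k/\rho(G)$. Finally, $\Pr[v\in W]\le x_v$ gives $\Ex\,c(W)\le c^\top x$.
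\end{proof}

The factor is thus at most $2$ on bipartite graphs and at most $4$ on planar graphs. In the worst case, the clique constraints lower it by at most one.

\begin{proposition}\label{prop:lower}
For every integer $r\ge2$ and every $\varepsilon>0$, there are an $(r+1)$-colorable graph $G$, costs $c\in\{0,1\}^V$, and an integer $k\le\alpha(G)$ such that $\zL\bigl((1+\varepsilon)k/r\bigr)>\zE(k)$.
\end{proposition}

\begin{proof}
The construction is given in Appendix~\ref{sec:proofs}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the largest subgraph-closed classes on which the natural and the extended model attain the Lagrangian bound. Besides odd cycles, the long odd theta is the only obstruction, and clique constraints do not detect it. Inside these classes, no inequality that is linear in $(x,k)$ and valid for all $k$ can improve the bound. Outside them, odd cycles and long odd thetas are the structures from which further cutting planes could be derived.

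Two questions remain open. First, our theorems do not characterize the individual graphs that attain the bound. For example, the proof of Theorem~\ref{thm:extended} shows that the extended model attains it on $K_5$, although it fails on the subgraph $C_5$. Second, \eqref{eq:konig} concerns the cardinality of a forest. It would be interesting to know the corresponding class for arbitrary edge weights.

\appendix
\section{Deferred proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:obstruction}]
Let $n=|V(H)|$. Suppose first that $H$ is a cycle with $n=2r+1$. For $b\equiv1$, the two sides of \eqref{eq:konig} are $r$ and $r+1$. If $r=1$, then $x\equiv1/2$ is feasible for $k=3/2$, whereas $\zL(3/2)=+\infty$.

If $r\ge2$, take unit costs and $k=2$. The vector $x\equiv1/(n-2)$ has $f_H(x)=2$. Every non-empty $W$ satisfies $\cc(H-W)\le\min\{|W|,r\}$, so every $W$ satisfies $\cc(H-W)-1\le(1-1/r)|W|$. Therefore
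\[
\zN(2)\le\frac{n}{n-2}<\frac r{r-1}\le\zL(2).
\]

Now let $H$ be a long odd theta with ends $u,v$ and paths $P_1,P_2,P_3$, where $P_3$ has $2r\ge2$ inner vertices. Give cost $0$ to these inner vertices and cost $1$ to all other vertices. We claim that
\begin{equation}\label{eq:theta}
\cc(H-W)-c(W)\le r\qquad\text{for all }W.
\end{equation}
Restoring a deleted vertex of degree two lowers the number of components by at most one. We may thus assume that $W$ contains no inner vertex of $P_1$ or $P_2$. Then $c(W)=j$, where $j=|W\cap\{u,v\}|$. For $j=0,1,2$, the number of components meeting $P_1\cup P_2$ is $1,1,2$, respectively. The other components lie in a subpath of $P_3$ with $2r-2+j$ vertices, so there are at most $r-1,r,r$ of them. This proves \eqref{eq:theta}.

Let $x$ be $1/2$ on $P_3$, including $u$ and $v$, and $0$ elsewhere. Then $c^\top x=1$. If $s$ is the number of vertices outside $P_3$, then $\sum_w(1-x_w)=s+r+1$. The edges of $P_3$ have weight $0$. The cycle $P_1\cup P_2$ has four edges of weight $1/2$ and $s-2$ edges of weight $1$. A maximum forest therefore has weight $s-1/2$, and $f_H(x)=r+3/2$.

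Set $b_w=c_w+1$ for all $w$. By \eqref{eq:h}, every $b$-forest $F$ satisfies $f_H(x)\le n-|F|+c^\top x$, that is, $|F|\le n-r-1/2$. By \eqref{eq:theta}, the right-hand side of \eqref{eq:konig} is at least $n-r$. So \eqref{eq:konig} fails.

Finally, let $W_0$ consist of all inner vertices of $P_3$ except those in positions $2,4,\dots,2r-2$. It has cost $0$ and leaves $r$ components. By concavity, the vector $(2x+\mathbf 1_{W_0})/3$ is feasible for $k=r+1$, and its cost is $2/3$. On the other hand, \eqref{eq:theta} gives $\zL(r+1)\ge1$. As $H$ is bipartite and $n\ge2r+2$, we have $2\le r+1\le\alpha(H)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take a stable set $U$ of $N$ vertices of cost $1$. For each of the $k=r^N$ maps $\varphi\colon U\to\{1,\dots,r\}$, add a clique $K_\varphi=\{(\varphi,1),\dots,(\varphi,r)\}$ of vertices of cost $0$. Join $(\varphi,i)$ to the vertices of $\varphi^{-1}(i)$. The resulting graph $G$ is $(r+1)$-colorable, and $\alpha(G)\ge k$.

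Each vertex of $U$ has exactly one neighbor in each $K_\varphi$. Hence the maximal cliques are the sets $K_\varphi$ and the edges meeting $U$. Give weight $1-1/r$ to each singleton cluster in $U$, and weight $1/r$ to every other singleton cluster. Then \eqref{eq:clique} holds and $|\lambda|\ge k$. Equation \eqref{eq:vertex} gives $x_u=1/r$ on $U$, so $\zE(k)\le N/r$.

Let $W\subseteq V$ and $j=|U\setminus W|$. At most $N$ components of $G-W$ meet $U$. Any other component equals $K_\varphi\setminus W$ for a map $\varphi$ that misses some value on $U\setminus W$. There are at most $k\min\{1,r(1-1/r)^j\}$ such maps. If $j\le\sqrt N$, then $c(W)\ge N-\sqrt N$. In all cases, therefore,
\[
\cc(G-W)\le N+k\Bigl(\frac{c(W)}{N-\sqrt N}+r(1-1/r)^{\sqrt N}\Bigr).
\]
A random set of expected cost at most $N/r$ thus leaves at most $(1/r+o(1))k$ components in expectation, as $N\to\infty$. For large $N$, this gives $\zL((1+\varepsilon)k/r)>N/r$.
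\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barahona F (2000) On the $k$-cut problem. \emph{Oper. Res. Lett.} 26:99--105.

Berger A, Grigoriev A, van der Zwaan R (2014) Complexity and approximability of the $k$-way vertex cut. \emph{Networks} 63:170--178.

Brause C, Harant J, H\"orsch F, Mohr S (2022) Minimum spanning trees with bounded degrees of vertices in a specified stable set. arXiv:2210.04669.

Chekuri C, Quanrud K, Xu C (2020) LP relaxation and tree packing for minimum $k$-cut. \emph{SIAM J. Discrete Math.} 34:1334--1353. arXiv:1808.05765.

Ciccarelli F, Furini F, Hojny C, L\"ubbecke M (2026) Branch-and-price strikes back for the $k$-vertex cut problem. arXiv:2602.04984.

Conforti M, Rao MR (1987) Structural properties and recognition of restricted and strongly unimodular matrices. \emph{Math. Programming} 38:17--27.

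Cornaz D, Furini F, Lacroix M, Malaguti E, Mahjoub AR, Martin S (2019) The vertex $k$-cut problem. \emph{Discrete Optim.} 31:8--28.

Cunningham WH (1985) Optimal attack and reinforcement of a network. \emph{J. ACM} 32:549--561.

F\"urer M, Raghavachari B (1994) Approximating the minimum-degree Steiner tree to within one of optimal. \emph{J. Algorithms} 17:409--423.

Furini F, Ljubi\'c I, Malaguti E, Paronuzzi P (2020) On integer and bilevel formulations for the $k$-vertex cut problem. \emph{Math. Programming Comput.} 12:133--164.

Gerards AMH, Shepherd FB (1998) The graphs with all subgraphs $t$-perfect. \emph{SIAM J. Discrete Math.} 11:524--545.

Gr\"otschel M, Lov\'asz L, Schrijver A (1981) The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1:169--197.

Maffray F (1992) Kernels in perfect line-graphs. \emph{J. Combin. Theory Ser. B} 55:1--8.

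Naor J, Rabani Y (2001) Tree packing and approximating $k$-cuts. \emph{Proc. 12th ACM-SIAM Sympos. Discrete Algorithms}, 26--27.

Ravi R, Sinha A (2008) Approximating $k$-cuts using network strength as a Lagrangean relaxation. \emph{Eur. J. Oper. Res.} 186:77--90.

Singh M, Lau LC (2015) Approximating minimum bounded degree spanning trees to within one of optimal. \emph{J. ACM} 62(1), Article 1.

Thiery T, Traub V, Widmer N (2026) Approximation algorithms for maximum-weight degree-bounded forests. arXiv:2611.01875.

Trotter LE (1977) Line perfect graphs. \emph{Math. Programming} 12:255--259.

Win S (1989) On a connection between the existence of $k$-trees and the toughness of a graph. \emph{Graphs Combin.} 5:201--205.

Yannakakis M (1985) On a class of totally unimodular matrices. \emph{Math. Oper. Res.} 10:280--304.

\endgroup
\end{document}
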